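# Minimax Regret of Online Learning with Time-Average Ranking Feedback at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with time-average ranking feedback, the learner never sees a utility. After each of $T$ rounds it sees a Plackett–Luce ranking of its $n$ actions, drawn at temperature $\tau$ from their average utilities so far. Liu et al. (2026) proved that regret $\tilde O(T^{5/6})$ is attainable at constant temperature, and that regret $\tilde\Omega(T)$ is unavoidable at very low temperature. We determine the minimax regret of this full-information problem at every temperature $\tau\ge0$, against both oblivious and adaptive adversaries. Our bounds match up to a factor $O(\log^2 n)$, with no gap in $T$ or $\tau$. For fixed $n$ and constant temperature, the minimax regret is $\Theta(T^{3/4})$ against an oblivious adversary and $\Theta(T^{5/6})$ against an adversary that sees past rankings. At zero temperature it is $\Theta(T/\log T)$, so sublinear regret is possible even with deterministic rankings. As a consequence, players who observe only a best response to the history of play can approach a coarse correlated equilibrium in every normal-form game.

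## 1 Introduction

No-regret algorithms usually require numeric utilities. A user with a long memory may instead report only an ordering of the available options, based on all of her experience. Liu et al. (2026) modeled this by a Plackett–Luce ranking of the time-average utilities. Among the feedback models they studied, the full-information version of this one is the only model in which they obtained sublinear regret for arbitrary utility sequences.

The temperature of the ranking has two opposing effects. At high temperature, one ranking says little about which action leads. At low temperature, it identifies the leader but conceals the size of the lead. The known results give an upper bound at constant temperature and a lower bound near zero temperature, and they do not determine the optimal regret in either case.

**Contributions.** We show that the minimax regrets against oblivious and adaptive adversaries are given, up to a factor $O(\log^2 n)$, by

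$$
F_{\rm obl}=\min\Big\{T,\ \frac1\tau\log\Big(1+\frac{\tau T}{\log T}\Big)+\tau^{1/2}T^{3/4}\Big\},
$$

$$
F_{\rm ad}=\min\Big\{T,\ \frac{T}{\log T+(\tau T)^{1/3}}+\tau^{1/3}T^{5/6}\Big\}.
$$

At $\tau=0$, both expressions are read as $T/\log T$. For fixed $n$, this has four consequences (see also Table 1).

1. At constant temperature, the bound $\tilde O(T^{5/6})$ improves to the optimal $O(T^{3/4})$ for utility sequences fixed in advance. Against adaptive adversaries, $T^{5/6}$ is optimal and needs no logarithmic factor.
2. Sublinear regret is possible exactly when $\tau=o(\sqrt T)$. This includes $\tau=0$.
3. The most favorable temperature gives regret $\Theta(\sqrt T\log^{1/3}T)$ against oblivious adversaries, at $\tau=T^{-1/2}\log^{2/3}T$. It gives $\Theta(T^{3/4})$ against adaptive ones, at $\tau=T^{-1/4}$. No temperature recovers the $\sqrt T$ rate of numeric feedback.
4. Repeated play yields an approximate coarse correlated equilibrium of any normal-form game whenever $\tau=o(\sqrt T)$.

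| Temperature | Liu et al. (2026) | Oblivious (this paper) | Adaptive (this paper) |
|---|---|---|---|
| $\tau=O(1/(T\log T))$ | lower bound $\tilde\Omega(T)$ | $\Theta(T/\log T)$ | $\Theta(T/\log T)$ |
| $\tau=T^{-1/2}$ | no nontrivial bound | $\Theta(\sqrt T\log T)$ | $\Theta(T^{5/6})$ |
| $\tau=T^{-1/4}$ | no nontrivial bound | $\Theta(T^{5/8})$ | $\Theta(T^{3/4})$ |
| $\tau=\Theta(1)$ | upper bound $\tilde O(T^{5/6})$ | $\Theta(T^{3/4})$ | $\Theta(T^{5/6})$ |

*Table 1: Regret with full-information time-average rankings, for a fixed number of actions.*

## 2 Related Work

**Learning from Rankings.** Maran et al. (2024) study bandits in which the learner sees a deterministic ranking of empirical means. Cesa-Bianchi and Papini (2026) study adversarial $m$-set bandits in which a winner is drawn according to the current rewards. In our setting all actions are ranked, according to their averages over all rounds.

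**Sampling from Comparisons.** A noisy comparison implements the acceptance step of Barker (1965), as Sanborn and Griffiths (2007) observed. Gonçalves et al. (2017) implement this step with a Bernoulli factory, and Dughmi et al. (2017) use Bernoulli factories to sample exponential weights. Fotakis et al. (2022) accelerate a comparison-based Markov chain using a preliminary estimate of its target. Our oblivious algorithm builds on these ideas. Its target is a moving power of the Plackett–Luce weights.

**Delays and Multiple Time Scales.** Repeating a random sign over a block is the standard hard instance for delayed feedback (Weinberger and Ordentlich, 2002). We make the block length depend on the current state. Our adaptive adversary also subtracts the learner's posterior mean, much like the insider of Kyle (1985). Averaging over time scales gives rates of order $1/\log T$ for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024). Our low-temperature algorithm averages over scales too. We analyze it through discrete versions of the Marcinkiewicz integral and the Hardy–Littlewood maximal inequality (Stein, 1970, Chapter I).

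**Recent Work by Liu et al. (2026).** This is the closest work and the source of the model. Their algorithm estimates utilities from pairwise frequencies in a sliding window and passes them to a stable learner. With Follow-the-Regularized-Leader (FTRL) at learning rate $\alpha$, their bound is $\tilde O(1/\alpha+\alpha T^{5/3})$. The second term carries a factor $n\tau(e^{1/\tau}+1)^2$. Our adaptive algorithm follows their scheme, with an estimator and a regularizer that remove the exponential dependence on $1/\tau$ and the polynomial dependence on $n$. Their lower bound uses excursions of dyadic lengths to force regret of order $T/\log T$ when $\tau=O(1/(T\log T))$. Our low-temperature instance extends that multiscale idea to noisy rankings.

## 3 Preliminaries

Throughout, $n\ge2$, $T\ge4$, logarithms are natural, and

$$L=\log T,\qquad \lambda=\tau T.$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write $e_a$ for the point mass at action $a$, and $\operatorname{sig}(x)=1/(1+e^{-x})$.

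In round $t$, the learner picks a distribution $\pi_t$ on $[n]$ and the adversary picks $u_t\in[-1,1]^n$. With $U_t=\sum_{s\le t}u_s$, the regret after $N$ rounds is

$$R_N=\max_aU_N(a)-\sum_{t=1}^N\langle u_t,\pi_t\rangle .$$

To treat expectations and tails together, define

$$\|Y\|_*=\inf\{c>0:\mathbb E e^{Y^+/c}\le2\}.$$

This is the usual subexponential norm of $Y^+$, so it is monotone and subadditive. We have $\mathbb EY\le\|Y\|_*$, and $Y\le\|Y\|_*\log(2/\delta)$ with probability at least $1-\delta$. Conversely, if $\alpha,\beta\ge0$ and $\mathbb P(Y>\alpha+\beta r)\le e^{-r}$ for all $r\ge0$, then $\|Y\|_*\lesssim\alpha+\beta$.

## 4 Online Learning with Ranking Feedback

For $\tau>0$, let $\theta_t=U_t/(\tau t)$. At the end of round $t$, the learner observes only a permutation $\sigma_t$ of $[n]$. Conditionally on everything so far, its law is

$$
\mathbb P(\sigma_t=\sigma)=\prod_{i=1}^n\frac{e^{\theta_t(\sigma(i))}}{\sum_{j\ge i}e^{\theta_t(\sigma(j))}}.
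$$

The top action $a_t=\sigma_t(1)$ has law $\operatorname{softmax}(\theta_t)$. Action $b$ precedes action $a$ with probability $\operatorname{sig}(\theta_t(b)-\theta_t(a))$ (Hunter, 2004). For $\tau=0$, the ranking sorts $U_t$ in decreasing order and breaks ties by index. The learner knows $n$, $T$ and $\tau$, and may randomize.

An *oblivious* adversary fixes $u_1,\dots,u_T$ in advance. An *adaptive* adversary may choose $u_t$ using the earlier strategies, the earlier rankings and its own randomness. Let $V_{\rm obl}$ and $V_{\rm ad}$ be the corresponding values of $\inf_{\text{learner}}\sup_{\text{adversary}}\mathbb ER_T$.

**Theorem 1.** *For all $T\ge4$, $\tau\ge0$ and $2\le n\le\exp(T^{1/4}/2)$,*

$$
F_{\rm obl}\lesssim V_{\rm obl}\lesssim F_{\rm obl}\log^2n,
\qquad
F_{\rm ad}\lesssim V_{\rm ad}\lesssim F_{\rm ad}\log^{3/2}n .
$$

*The upper bounds hold for every $n\ge2$. After multiplication by $\log(2/\delta)$, they also bound the regret with probability at least $1-\delta$.*

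The lower bounds follow from Theorems 2 and 3. The upper bounds are Theorems 6 and 7.

## 5 Hardness Results

The first obstruction is that noise delays the detection of a change in direction.

**Theorem 2.** *For all $n\ge2$ and $\tau\ge0$,*

$$
V_{\rm obl}\gtrsim\min\{T,\sqrt T+\tau^{1/2}T^{3/4}\},\qquad
V_{\rm ad}\gtrsim\min\{T,\sqrt T+\tau^{1/3}T^{5/6}\}.
$$

The adversary repeats a hidden random sign for $\mu$ rounds at a time, so the best action gains order $\sqrt{\mu T}$. The rankings in one block reveal the sign with advantage $O(\mu^{3/2}/\lambda)$. An oblivious adversary pays for this advantage in every round, and can afford $\mu\approx\lambda/\sqrt T$. An adaptive adversary cancels it by subtracting the posterior mean of the sign, and can afford $\mu\approx\lambda^{2/3}$.

The second obstruction is that large leads cannot be measured.

**Theorem 3.** *For all $2\le n\le\exp(T^{1/4}/2)$ and $\tau\ge0$,*

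$$
V_{\rm obl}\gtrsim\frac1\tau\log\Big(1+\frac{\tau T}{L}\Big),\qquad
V_{\rm ad}\gtrsim\frac{T}{L+\lambda^{1/3}} .
$$

Here the blocks grow with the lead, until their length is proportional to it. Both proofs are in Appendix B.

## 6 Online Learning at Every Temperature

### 6.1 Gap Estimation

Let $G_t(a)=\max_bU_t(b)-U_t(a)$. For $\tau>0$, let $g_t=G_t/(\tau t)$. We estimate only the truncated gaps $\min\{g_t,1\}$, which avoids inverting the logistic function where it is flat.

Given some rankings, let $\hat p(a,b)$ be the fraction in which $b$ precedes $a$, with $\hat p(a,a)=1/2$. Define

$$
\hat g(a)=\min\Big\{1,\ \operatorname{sig}^{-1}\big(\max_b\hat p(a,b)\big)\Big\}\in[0,1]. \tag{1}
$$

**Lemma 4.** *Let $\tau>0$, and compute $\hat g$ from a fixed set of $m$ rounds in $[t-\ell,t]$. Against any adaptive adversary, with probability at least $1-\delta$,*

$$
\|\hat g-\min\{g_t,1\}\|_\infty\le6\sqrt{\frac{\log(n^2/\delta)}{2m}}+\frac{6\ell}{\tau t}.
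$$

The proof is in Appendix C.

### 6.2 Nearly Deterministic Rankings

Following the latest leader can incur linear regret. A harmonic average of past leaders avoids this.

**Algorithm 1.** Let $h=\lceil T^{1/4}\rceil$, $H=h^2$ and $Z=\sum_{j=1}^H1/(h+j)$. Set $a_s=1$ for $s\le0$. Play

$$\pi_t=\frac1Z\sum_{j=1}^H\frac{e_{a_{t-j}}}{h+j}.$$

**Theorem 5.** *Let $N\le T$ and $\tau N\le2L^3$. Against any adaptive adversary, Algorithm 1 satisfies*

$$\|R_N\|_*\lesssim(N/L+\sqrt T)\log n.$$

*If $\tau=0$, then $R_T\lesssim T\log n/\log T$ deterministically.*

The learner pays when it removes mass from an action that has fallen behind. We bound this payment by the maximal recent frequency with which that action has led. The proof is in Appendix D.

### 6.3 Adaptive Adversaries

For $y\in\mathbb R^n$, define $\Pi(y)_a=(e^{y_a-\nu}-1/n)^+$, where $\nu$ makes the coordinates sum to one. This is the FTRL map of a shifted entropy, a regularizer familiar from competitive analysis (Buchbinder et al., 2012). It gives no mass to actions far behind the leader, so truncated gaps suffice.

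**Algorithm 2.** If $\lambda\le L^3$, run Algorithm 1. Otherwise set

$$k=\log(n+1)+\lambda^{2/3}T^{-1/2},\qquad m_t=\lceil(\tau t)^{2/3}\rceil.$$

If $m_t<t$, compute $\hat g$ from the previous $m_t$ rankings and play $\pi_t=\Pi(-k\hat g)$. If $m_t\ge t$, play uniformly.

**Theorem 6.** *Against any adaptive adversary, Algorithm 2 satisfies $\|R_T\|_*\lesssim F_{\rm ad}\log^{3/2}n$.*

The proof is in Appendix E.

### 6.4 Oblivious Adversaries

Against a fixed sequence, it suffices to sample an action whose law is close to $\operatorname{softmax}(k\theta_t)$. We do this with a Markov chain driven by the rankings.

**Procedure Duel$(k)$.** The input is an integer $k\ge\log n$. Divide time into blocks of $m=m_1+m_2$ rounds, where $m_1=\lceil216k^2\log n\rceil$ and $m_2=6k^2$. Maintain an action $b$, initially $1$, and play $e_b$ throughout each block. After each complete block, update $b$ as follows.

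1. Compute $\hat g$ from the first $m_1$ rankings. Draw a challenger $b'$ from $q=\operatorname{softmax}(-k\hat g)$.
2. If $b'\ne b$, scan the last $m_2$ rankings. In each, let $c$ be the higher-ranked of $b$ and $b'$, and award $c$ a point with probability $e^{\hat g(c)-1}$.
3. The first of the two actions to lead by $k$ points wins. Replace $b$ by $b'$ if $b'$ wins within these $m_2$ rankings. Otherwise keep $b$.

If $\theta$ is constant during the duel, this update preserves $\operatorname{softmax}(k\theta)$ exactly, whatever the value of $\hat g$. Estimation error affects only the mixing time.

**Algorithm 3.** If $\tau=0$, run Algorithm 1. Otherwise let $k_0=\lceil\log n\rceil$, $T_0=T$ and $T_{i+1}=\lfloor T_i/2\rfloor$. Let $N_2$ be the first $T_i$ with $\tau^2T_i\le k_0^4$, and let $N_1=\min\{N_2,\lceil L/\tau\rceil\}$.

1. In rounds $t\le N_1$, run Algorithm 1.
2. In rounds $N_1<t\le N_2$, play $e_{a_{t-1}}$.
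3. On each epoch $(T_{i+1},T_i]$ with $T_i>N_2$, run Duel$(\lceil(\tau^2T_i)^{1/4}\rceil)$ afresh.

**Theorem 7.** *Against any oblivious adversary, Algorithm 3 satisfies $\|R_T\|_*\lesssim F_{\rm obl}\log^2n$.*

The proof is in Appendix F.

## 7 Equilibrium Computation with Ranking Feedback

Consider a normal-form game with $P$ players, at most $n$ actions per player, and payoffs in $[-1,1]$. In round $t$, the utility of an action is its expected payoff against the other players' current strategies. Each player receives the feedback of Section 4. A distribution over action profiles is an $\varepsilon$-coarse correlated equilibrium ($\varepsilon$-CCE) if no player gains more than $\varepsilon$ by deviating to a fixed action.

**Theorem 8.** *If all players run Algorithm 2, then with probability at least $1-\delta$ the distribution $\frac1T\sum_t\bigotimes_i\pi_{i,t}$ is an $\varepsilon$-CCE with*

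$$\varepsilon\lesssim\frac{F_{\rm ad}}T\,\log^{3/2}n\,\log\frac{2P}\delta .$$

*At $\tau=0$, it is deterministically an $O(\log n/\log T)$-CCE.*

*Proof.* Each player faces an adaptive adversary, and her largest deviation gain equals her regret divided by $T$. Apply Theorem 6 with a union bound, or Theorem 5 when $\tau=0$. ∎

At zero temperature the algorithm uses only the top-ranked action, which is a best response to the history. Liu et al. (2026) noted that this feedback permits fictitious play, which converges in special classes of games. Theorem 8 gives an approximate CCE in every game from the same feedback.

## 8 Conclusion and Limitations

For each fixed number of actions, we determined the minimax regret under full-information time-average rankings up to constants, uniformly in the temperature. The exact power of $\log n$ remains open. Algorithms 2 and 3 need to know $\tau$, and our adaptive lower bound uses the adversary's access to past rankings. We did not treat bandit feedback or rankings of instantaneous utilities.

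## Appendix A: Additional Preliminaries

For $1\le s\le t$, we have $U_t/t-U_s/s=(U_t-U_s)/t-(t-s)U_s/(st)$. Hence

$$
\|\theta_t-\theta_s\|_\infty\le\frac{2(t-s)}{\tau t}. \tag{2}
$$

The next two lemmas are standard, and we include their short proofs.

**Lemma 9.** *Let $(P_y)$ be a smooth family of positive distributions on a finite set, with Fisher information at most $I$ on an interval. Consider two processes of $m$ observations. Suppose that, after any common history, their next observations have laws $P_y$ and $P_{y'}$, where $y,y'$ lie in that interval and $|y-y'|\le d$. Then the total variation distance between the processes is at most $\frac d2\sqrt{mI}$.*

*Proof.* The derivative of $\sqrt{P_y}$ has Euclidean norm at most $\sqrt I/2$. Thus the affinity $\sum\sqrt{P_yP_{y'}}$ is at least $1-d^2I/8$. By induction, the affinity $\alpha$ of the two processes is at least $1-md^2I/8$. Finally, $\mathrm{TV}^2\le1-\alpha^2\le2(1-\alpha)$. ∎

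**Lemma 10 (be the leader).** *Let $\tau,k>0$, and let $0\le\psi\le\log n$ on the simplex. Let $p_t$ maximize $\langle\pi,k\theta_t\rangle-\psi(\pi)$. For $0\le N'\le N$,*

$$R_N-R_{N'}\le\frac{\tau N\log n}k+\sum_{t=N'+1}^N\langle u_t,p_t-\pi_t\rangle .$$

*Proof.* Put $\Phi_t=\max_\pi\{\langle\pi,U_t\rangle-(\tau t/k)\psi(\pi)\}$. Since $\psi\ge0$, we have $\Phi_t\le\Phi_{t-1}+\langle u_t,p_t\rangle$. Sum over $t$, and use $\Phi_{N'}\le\max_aU_{N'}(a)$ and $\Phi_N\ge\max_aU_N(a)-\tau N\log n/k$. ∎

If $\psi$ is $\alpha$-strongly convex in $\ell_1$, then $y\mapsto\arg\max_\pi\{\langle\pi,y\rangle-\psi(\pi)\}$ is $1/\alpha$-Lipschitz from $\ell_\infty$ to $\ell_1$. The function $\mathrm{KL}(\cdot\|\mathrm{unif})$ is $1$-strongly convex in $\ell_1$, and its maximizer map is softmax (Shalev-Shwartz, 2012).

## Appendix B: Proofs for Section 5

### B.1 The Instance

For numbers $v_t\in[-1,1]$, set

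$$u_t(1)=v_t/4,\qquad u_t(n)=0,\qquad u_t(a)=-1\quad(1<a<n).$$

With $X_t=\sum_{s\le t}v_s$, we have

$$
4R_T\ge X_T^+-\sum_t\pi_t(1)v_t. \tag{3}
$$

For $\tau>0$, the law of $\sigma_t$ depends only on $y=X_t/(4\tau t)$, and $|y|\le1/(4\tau)$. Call this law $P_y$.

**Lemma 11.** *The Fisher information of $P_y$ satisfies $I(y)\le1$. If $\tau\log n\le1/2$ and $|y|\le1/(4\tau)$, then also $I(y)\le2e^{-|y|}$.*

*Proof.* Generate the ranking from the top. Let $J$ be the position of action $1$, and let $p_i$ be its conditional probability of being chosen at stage $i\le J$. The score $\sum_{i\le J}(\mathbf 1\{i=J\}-p_i)$ is a sum of martingale differences. Therefore

$$I(y)=\mathbb E\sum_{i\le J}p_i(1-p_i)=\mathbb E[1-p_J]\le1 .$$

Moreover, $1-p_J$ is at most $e^{-y}$ times the total weight of the actions ranked below action $1$. Action $n$ has weight $1$. Under the additional hypotheses, actions $2,\dots,n-1$ have total weight at most

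$$ne^{-1/\tau}\le e^{-1/(2\tau)}\le e^{-2|y|}.$$

This proves the claim for $y\ge0$. For $y<0$, action $1$ precedes action $n$ with probability at most $e^{-|y|}$. When it does not, $1-p_J\le e^{|y|}e^{-2|y|}$. ∎

We generate $v$ in consecutive blocks, and set $v_s=0$ outside them. A block that starts at time $t$ and position $x=X_t$ occupies rounds $t+1,\dots,t+m$, where $m$ is determined by $(t,x)$. Each block has a fresh uniform sign $\xi$.

Let $\mathcal F_s$ be generated by the learner's randomness, the first $s$ rankings, and the signs of the blocks completed by time $s$. For $t\le s<t+m$, let $\rho_s=\mathbb E[\xi\mid\mathcal F_s]$. We use two constructions:

$$
\text{plain: }v_s=\xi,\qquad\qquad\text{centered: }v_s=(\xi-\rho_{s-1})/2 .
$$

The plain sequence can be drawn before play. A lower bound on its expected regret therefore holds for some fixed sequence. The centered sequence is adaptive, since Bayes' rule computes $\rho_{s-1}$ recursively from the earlier rankings and signs.

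For a given block, let $D=X_{t+m}-X_t$. Given $\mathcal F_t$, let $\eta$ be the total variation distance between the laws of the block's first $m-1$ rankings under $\xi=1$ and under $\xi=-1$. In particular, $\eta=0$ if $m=1$. By Bayes' rule,

$$\mathbb E[\rho_s\mid\mathcal F_t]=0,\qquad\mathbb E[|\rho_s|\mid\mathcal F_t]\le\eta .$$

Write $A=\mathbb E|X_T|$. Both constructions have $\mathbb EX_T=0$, so $\mathbb EX_T^+=A/2$.

In the plain construction, $\mathbb E[\pi_s(1)v_s\mid\mathcal F_t]\le\mathbb E[\rho_{s-1}^+\mid\mathcal F_t]\le\eta/2$. In the centered construction, $\mathbb E[v_s\mid\mathcal F_{s-1}]=0$. Thus (3) gives

$$
8\,\mathbb ER_T\ge A-\mathbb E\sum_{\rm blocks}m\eta\quad\text{(plain)},
\qquad
8\,\mathbb ER_T\ge A\quad\text{(centered)}. \tag{4}
$$

Every plain block, and every centered block with $\eta\le1/2$, satisfies

$$
\mathbb E[D\mid\mathcal F_t]=0,\qquad|D|\le m,\qquad\mathbb E[D^2\mid\mathcal F_t]\ge m^2/16. \tag{5}
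$$

For a centered block, the last inequality follows from

$$\mathbb E[\xi D\mid\mathcal F_t]=\frac12\sum_{s=t}^{t+m-1}\big(1-\mathbb E[\rho_s^2\mid\mathcal F_t]\big)\ge\frac{m(1-\eta)}2\ge\frac m4 .$$

It remains to bound $\eta$. Within the block, $X_s\in[x-m,x+m]$ under either sign, so the two parameters $y$ differ by at most $m/(2\tau t)$. For $\tau t>0$, Lemmas 9 and 11 give

$$
\eta\le\frac{m^{3/2}}{4\tau t}. \tag{6}
$$

Suppose also that $m\le|x|/2$ and $\tau\log n\le1/2$. Since $|x|\le t$, every round of the block has $s\le2t$. Both parameters then have the sign of $x$ and absolute value at least $|x|/(16\tau t)$. The same lemmas give

$$
\eta\le\frac{m^{3/2}}{\tau t}\exp\Big(-\frac{|x|}{32\tau t}\Big). \tag{7}
$$

If $\tau=0$ and $m\le|x|/2$, the ranking is constant during the block, and $\eta=0$.

### B.2 Proof of Theorem 2

Fix an integer $1\le\mu\le T/2$. Starting at time $\lceil T/4\rceil$, use $J=\lfloor T/(2\mu)\rfloor\ge T/(4\mu)$ blocks of length $\mu$. Then $\eta=0$ if $\mu=1$. If $\mu\ge2$ and $\tau>0$, then $\eta\le\mu^{3/2}/\lambda$ by (6).

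Whenever (5) holds, $\mathbb EX_T^2\ge J\mu^2/16$. Integrating Azuma's inequality gives $\mathbb EX_T^4\le16J^2\mu^4$. By Hölder's inequality,

$$A\ge\frac{(\mathbb EX_T^2)^{3/2}}{(\mathbb EX_T^4)^{1/2}}\ge\frac{\sqrt{\mu T}}{512}.$$

For the oblivious bound, use plain blocks with

$$\mu=\max\Big\{1,\Big\lfloor\min\Big\{\frac T2,\frac\lambda{1024\sqrt T}\Big\}\Big\rfloor\Big\}.$$

Then $\sum m\eta\le\sqrt{\mu T}/1024$.

For the adaptive bound, use centered blocks with $\mu=\max\{1,\lfloor\min\{T,\lambda^{2/3}\}/2\rfloor\}$. Then $\eta\le1/2$.

In both cases (4) gives $\mathbb ER_T\gtrsim\sqrt{\mu T}$, which is the claimed bound. ∎

### B.3 Blocks That Grow with the Lead

Fix a universal constant $B\ge4$ such that $r^5e^{-r/32}\le1/768$ for all $r\ge B$. Let $1\le\mu\le T/2$ be an integer, and let $w_t\ge\max\{4\mu,B\tau t\}$ be nondecreasing. Give a block that starts at $(t,x)$ the length

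$$
m=\max\Big\{\mu,\ \big\lfloor\min\{|x|/2,\ \mu z^3\}\big\rfloor\Big\},
\qquad z=\max\{1,|x|/w_t\}.
$$

Start the first block at time $t_0$, and keep starting blocks while $t<S$, where $t_0<S\le T/2$. Since $m\le\max\{\mu,t/2\}$, all blocks end by time $T$.

Suppose that $\tau\log n\le1/2$ and $m>\mu$. Then $z>1$, $m\le|x|/2$ and $m\le\mu z^3$. For $\tau>0$, put $r=|x|/(\tau t)\ge Bz$. From (7),

$$
\eta\le\frac{m\sqrt\mu}{w_tz^3}\,z^{7/2}re^{-r/32}
\le\frac{m\sqrt\mu}{768\,w_tz^3}
\le\frac{\mu^{3/2}}{768\,w_t}. \tag{8}
$$

The last two bounds also hold for $\tau=0$, where $\eta=0$.

**Lemma 12.** *Suppose that all blocks satisfy (5), and put $A'=A+w_S-w_{t_0}$. Then*

$$
Q:=\mathbb E\sum_{\rm blocks}\frac{m^2}{w_tz^3}\le384A',
\qquad
\sum_{s=t_0+1}^S\frac1{w_s/\mu+L}\le1000A' .
$$

*Proof.* Let $\varphi_w(x)=\sqrt{w^2+x^2}$, so that $\varphi_w''(x)=w^2/(w^2+x^2)^{3/2}$. In any block, both $|x|$ and $m$ are at most $w_tz$. Hence $\varphi_{w_t}''\ge1/(12w_tz^3)$ on $[x-m,x+m]$. Taylor's theorem and (5) give

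$$\mathbb E[\varphi_{w_t}(x+D)-\varphi_{w_t}(x)\mid\mathcal F_t]\ge\frac{m^2}{384\,w_tz^3}.$$

Since $\varphi_w$ increases with $w$, these increments sum pathwise to at most

$$\varphi_{w_S}(X_T)-\varphi_{w_{t_0}}(0)\le|X_T|+w_S-w_{t_0}.$$

This proves the first claim.

Call a block *near* if $m\ge\mu z^3/2$, and *far* otherwise. Then

$$\mathbb E\sum_{\rm near}\frac{m\mu}{w_t}\le2Q\le768A'.$$

A far block has $z>1$, so $|x|>4\mu$. It also has $m<\lfloor\mu z^3\rfloor$. Therefore $m=\lfloor|x|/2\rfloor\ge|x|/3$.

Consider $\chi(x)=(1+|x|)\log(1+|x|)-|x|$. It satisfies $\chi(0)=0$, $\chi''(x)=1/(1+|x|)$ and $\chi(x)\le|x|\log(1+|x|)$. By convexity, its conditional expected increment is nonnegative in every block. In a far block, $\chi''\ge1/(5m)$ on $[x-m,x+m]$, so this increment is at least $m/160$. Consequently,

$$\mathbb E\sum_{\rm far}m\le160A\log(1+T)\le200AL .$$

Every round $s\in(t_0,S]$ lies in a block, with start time $t<s$. Bound its summand by $\mu/w_t$ if that block is near, and by $1/L$ if it is far. Taking expectations proves the second claim. ∎

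### B.4 Proof of Theorem 3

Both claimed bounds are at most $T$. Theorem 2 therefore covers all $T$ below any universal constant. It also covers $\tau>T^{-1/4}$, because in that range

$$
\frac1\tau\log\Big(1+\frac{\tau T}L\Big)\le\sqrt{T/\tau}\le\tau^{1/2}T^{3/4},
\qquad
T\lambda^{-1/3}\le\tau^{1/3}T^{5/6}.
$$

So assume that $T$ is large and $\tau\le T^{-1/4}$. The hypothesis on $n$ gives $\tau\log n\le1/2$.

*Adaptive adversary.* Use the construction of Appendix B.3 with centered blocks and

$$t_0=\lceil T/4\rceil,\quad S=\lfloor T/2\rfloor,\quad\mu=\max\{1,\lfloor\lambda^{2/3}/2\rfloor\},\quad w_t=B(1+\lambda).$$

Every block has $\eta\le1/2$. This is trivial if $m=1$, follows from (6) if $m=\mu\ge2$, and follows from (8) if $m>\mu$. Thus Lemma 12 applies, with $A'=A$. Since $w_t/\mu\lesssim1+\lambda^{1/3}$, (4) yields

$$8\,\mathbb ER_T\ge A\gtrsim\frac T{L+\lambda^{1/3}}.$$

*Oblivious adversary.* Use plain blocks with

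$$t_0=0,\quad S=\lfloor\min\{T/2,\tau^{-3/2}\}\rfloor,\quad\mu=1,\quad w_t=B(1+\tau t).$$

Here $A'=A+B\tau S$. By (8) and Lemma 12, $\mathbb E\sum m\eta\le Q/768\le A'/2$. Hence (4) gives

$$8\,\mathbb ER_T\ge A'/2-B\tau S.$$

Define

$$f(N)=\int_0^N\frac{ds}{L+\tau s}=\frac1\tau\log\Big(1+\frac{\tau N}L\Big).$$

For $s\in[i-1,i]$, we have $w_i+L\le3B(L+\tau s)$. Lemma 12 therefore gives $A'\ge f(S)/(3000B)$. Also,

$$\frac{\tau S}{f(S)}\le\tau(L+\tau S)\le T^{-1/4}L+T^{-1/8},$$

which tends to zero. So $\mathbb ER_T\gtrsim f(S)$ for large $T$.

It remains to show that $f(S)\gtrsim f(T)$. If $S=\lfloor T/2\rfloor$, this follows from concavity. Otherwise $\tau S\ge\tau^{-1/2}/2\ge T^{1/8}/2$, so

$$\log(1+\tau S/L)\gtrsim L\ge\log(1+\tau T/L).\qquad∎$$

## Appendix C: Proof of Lemma 4

Apply the Azuma–Hoeffding inequality to each ordered pair $(a,b)$, and take a union bound. With probability at least $1-\delta$, every $\hat p(a,b)$ is within $\sqrt{\log(n^2/\delta)/(2m)}$ of the average of $\operatorname{sig}(\theta_s(b)-\theta_s(a))$ over the chosen rounds $s$.

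By (2) and $\operatorname{sig}'\le1/4$, that average is within $\ell/(\tau t)$ of $\operatorname{sig}(\theta_t(b)-\theta_t(a))$. The maximum of the latter over $b$ is $\operatorname{sig}(g_t(a))$. Finally, $p\mapsto\min\{1,\operatorname{sig}^{-1}(p)\}$ is $6$-Lipschitz on $[1/2,1]$, because $\operatorname{sig}'\ge1/6$ on $[0,1]$. ∎

## Appendix D: Proof of Theorem 5

Let $\kappa_j=1/(Z(h+j))$ for $j\le H$, and let $\kappa_{H+1}=0$. Let $\zeta=\max_{t\le N}G_t(a_t)$. Note that

$$Z\ge\log\frac{h^2+h+1}{h+1}\ge\log h\ge\frac L4,\qquad H\le4\sqrt T.$$

**Summation by parts.** Since $G_0=0$,

$$
R_N=\sum_{t=1}^N\langle\pi_t,G_t-G_{t-1}\rangle
=\langle\pi_{N+1},G_N\rangle+\sum_{t=1}^N\langle\pi_t-\pi_{t+1},G_t\rangle .
$$

Gaps change by at most $2$ per round, so the first term on the right is at most $\zeta+2H$. Since $G_t\ge0$,

$$
\langle\pi_t-\pi_{t+1},G_t\rangle\le\sum_{j=1}^H(\kappa_j-\kappa_{j+1})\,G_t(a_{t-j}). \tag{9}
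$$

**The cost of one round.** Fix $t\le N$ and an action $a$. Put

$$c_j=\#\{1\le i\le\min\{j,H\}:a_{t-i}=a\},\qquad f_t(a)=\max_{j\ge1}c_j/j\in[0,1].$$

Suppose that $c_H>0$, and let $d$ be the least $j$ with $c_j>0$. Then $G_t(a)\le\zeta+2d$. Another summation by parts gives

$$
\sum_{j=1}^H\frac{\mathbf 1\{a_{t-j}=a\}}{j(j+1)}
=\sum_{j\ge d}\frac{2c_j}{j(j+1)(j+2)}
\le\frac{2f_t(a)}{d+1}.
$$

Insert $G_t(a)\le\zeta+2d$ into (9). The terms containing $\zeta$ sum to $\zeta\kappa_1$. The remaining part of the term $j=H$ is at most $2H\kappa_H\le2/Z$. For $j<H$, we have $\kappa_j-\kappa_{j+1}\le1/(Zj(j+1))$. Hence

$$
\langle\pi_t-\pi_{t+1},G_t\rangle\le\frac1Z\Big(\frac\zeta h+2+4\sum_af_t(a)\Big).
$$

**A maximal inequality.** Let $C_a=\#\{s\in[1-H,N-1]:a_s=a\}$. We claim that, for $\alpha>0$,

$$\#\{t\in[N]:f_t(a)>\alpha\}\le C_a/\alpha .$$

Take the largest $t$ in this set, and a length $j\le H$ with $c_j>\alpha j$. Remove $t-j+1,\dots,t$ from the set, and repeat. The selected intervals $[t-j,t-1]$ are disjoint. Each contains more than $\alpha j$ occurrences of $a$ and accounts for at most $j$ removed times. This proves the claim.

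Integrate over $\alpha\in(0,1]$, using the trivial bound $N$ for $\alpha<1/n$. This gives $\sum_tf_t(a)\le N/n+C_a\log n$. Since $\sum_aC_a\le N+H$, we obtain the pathwise bound

$$
R_N\le\zeta+2H+\frac NZ\Big(\frac\zeta h+6\Big)+\frac{4(N+H)\log n}Z. \tag{10}
$$

**The ranking noise.** If $\tau=0$, then $\zeta=0$, and (10) proves both claims. Otherwise, the softmax law of $a_t$ gives $\mathbb P(\zeta>r)\le Nne^{-r/(\tau N)}$. Thus

$$\|\zeta\|_*\lesssim\tau N\log(nT)\lesssim L^4\log n\lesssim T^{1/4}\log n.$$

Substituting this into (10) completes the proof. ∎

## Appendix E: Proof of Theorem 6

If $\lambda\le L^3$, then $F_{\rm ad}\ge T/(2L)$, and Theorem 5 applies. If $\tau>\sqrt T$, then $R_T\le2T=2F_{\rm ad}$. Assume from now on that $\lambda>L^3$ and $\tau\le\sqrt T$.

Let

$$\psi(\pi)=2\,\mathrm{KL}\Big(\frac{\pi+\mathrm{unif}}2\,\Big\|\,\mathrm{unif}\Big).$$

This function is $1/2$-strongly convex in $\ell_1$, and convexity of KL gives $0\le\psi\le\log n$. Its partial derivatives are $\log(\pi_a+1/n)$ plus a common constant. The optimality conditions therefore identify its maximizer map as $\Pi$. In particular, $\Pi$ is $2$-Lipschitz and invariant under adding a constant to all coordinates.

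Let $p_t=\Pi(k\theta_t)=\Pi(-kg_t)$. A leader has gap zero and mass at most one, so the normalizer for $-kg_t$ satisfies $e^{-\nu}\le1+1/n$. With this normalizer, any coordinate at most $-\log(n+1)$ receives no mass. Since $k\ge\log(n+1)$, truncating the gaps at $1$ changes none of the masses. Thus

$$p_t=\Pi(-k\min\{g_t,1\}).$$

If $m_t<t$ and $\tau t\ge1$, Lemma 4 and the Lipschitz bound give

$$
\|\langle u_t,p_t-\pi_t\rangle\|_*
\lesssim k\Big(\sqrt{\frac{\log n}{m_t}}+\frac{m_t}{\tau t}\Big)
\lesssim\frac{k\sqrt{\log n}}{(\tau t)^{1/3}} .
$$

If $\tau t<1$, the final bound holds trivially. If $m_t\ge t$, then $t=1$ or $t<8\tau^2$, and each such round contributes at most $2$. Lemma 10 and subadditivity now yield

$$
\|R_T\|_*\lesssim\frac{\lambda\log n}k+k\sqrt{\log n}\;T\lambda^{-1/3}+1+\tau^2 .
$$

In the present range, $1+\tau^2\lesssim\lambda^{1/3}\sqrt T$. Substituting the value of $k$ gives

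$$\|R_T\|_*\lesssim\big(T\lambda^{-1/3}+\lambda^{1/3}\sqrt T\big)\log^{3/2}n\lesssim F_{\rm ad}\log^{3/2}n.\qquad∎$$

## Appendix F: Proof of Theorem 7

The utility sequence is fixed, so the rankings in different rounds are independent.

### F.1 One Epoch

**Lemma 13.** *Let $\tau>0$, and let $k\ge\log n$ be an integer. If Duel$(k)$ is run on the rounds $(\lfloor N/2\rfloor,N]$, then*

$$\|R_N-R_{\lfloor N/2\rfloor}\|_*\lesssim\Big(\frac{\tau N}k+\frac{k^3}\tau\Big)\log n .$$

*Proof.* Let $p_t=\operatorname{softmax}(k\theta_t)$ and $\Delta=km/(\tau N)$. Let $Y=\sum_t\langle u_t,p_t-\pi_t\rangle$, summed over the epoch. We will show that

$$
\|Y\|_*\lesssim N\Delta+\sqrt{mN}. \tag{11}
$$

The lemma then follows from Lemma 10, because $N\Delta=km/\tau\lesssim k^3\log n/\tau$ and $\sqrt{mN}\le km/\tau+\tau N/k$.

Since $Y\le2N$, we may assume that $m\le N$ and $\Delta\le1/2400$.

*Step 1: the ideal update preserves the target.* Fix a complete block with last round $t$, and write $p=p_t$. In the *ideal* update, the last $m_2$ rankings are replaced by independent rankings with parameter $\theta_t$.

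Condition on $\hat g$, and fix $b\ne b'$. The probability that a ranking awards a point to $b'$, divided by the probability that it awards a point to $b$, is

$$
r=\frac{e^{\theta_t(b')+\hat g(b')}}{e^{\theta_t(b)+\hat g(b)}},
\qquad\text{so}\qquad
r^k=\frac{p(b')/q(b')}{p(b)/q(b)} .
$$

Exchanging the recipients of all points is a bijection between the outcome sequences that end with a win for $b'$ and those that end with a win for $b$. It preserves length, and the first sequence is $r^k$ times as likely as the second.

Let $\gamma(b,b')=\gamma(b',b)$ be the probability that the duel is decided within $m_2$ rankings. Then $b'$ wins with probability $\gamma(b,b')\,r^k/(1+r^k)$. The transition probability is therefore

$$
K_{\hat g}(b,b')=\frac{p(b')\,\gamma(b,b')}{p(b)/q(b)+p(b')/q(b')}. \tag{12}
$$

Hence $K_{\hat g}$ is reversible with respect to $p$ for every $\hat g$. Its average $\bar K$ over $\hat g$ satisfies $p\bar K=p$.

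*Step 2: the ideal update mixes.* Write $r=e^{2\beta}$. By the gambler's ruin formula, the expected number of points in an untruncated duel is $k\tanh(k\beta)/\tanh\beta\le k^2$, with value $k^2$ at $\beta=0$. Each ranking awards a point with probability at least $1/e$. Markov's inequality gives $\gamma(b,b')\ge1-e/6\ge1/2$.

Apply Lemma 4 with $\delta=1/2$, $\ell=m$ and $t>N/2$. With probability at least $1/2$,

$$\|\hat g-\min\{g_t,1\}\|_\infty\le\frac1{2k}+\frac{12\Delta}k\le\frac1k .$$

Let $W=\sum_ae^{-kg_t(a)}\ge1$. Since $k\ge\log n$,

$$\sum_ae^{-k\min\{g_t(a),1\}}\le W+ne^{-k}\le2W.$$

On the event above, it follows that $q\ge p/(2e^2)\ge p/15$ coordinatewise. Then (12) gives $K_{\hat g}(b,b')\ge p(b')/60$ for $b'\ne b$. Also $K_{\hat g}(b,b)\ge q(b)\ge p(b)/15$. Thus

$$\bar K(b,b')\ge p(b')/120\qquad\text{for all }b,b'.$$

*Step 3: the real update is close to the ideal one.* By (2), the log-odds of each comparison in the real duel differ from the ideal log-odds by at most $8m_2/(\tau N)$. A Bernoulli variable has Fisher information at most $1/4$ in its log-odds. By Lemma 9, each row of the real kernel $K$ is within total variation distance

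$$\frac{2m_2^{3/2}}{\tau N}\le5\Delta$$

of the corresponding row of $\bar K$.

It follows that $\|pK-p\|_1\le10\Delta$. Any two rows of $K$ are within total variation distance $1-1/120+10\Delta\le1-1/240$. So $K$ contracts the $\ell_1$ distance between distributions by the factor $\omega=1-1/240$.

*Step 4: tracking and concentration.* The actions $b_1,b_2,\dots$ played in successive blocks form a time-inhomogeneous Markov chain. Let $\epsilon_j$ be the $\ell_1$ distance between the law of $b_j$ and $p_t$, where $t$ is the last round of block $j$. The final block may be incomplete.

For rounds $s,t$ of the epoch with $|s-t|\le m$, (2) gives $\|p_t-p_s\|_1\le4\Delta$. Step 3 then gives $\epsilon_{j+1}\le\omega\epsilon_j+14\Delta$. Hence $\epsilon_j\le2\omega^{j-1}+3360\Delta$, and

$$\mathbb EY\lesssim m+N\Delta\le\sqrt{mN}+N\Delta.$$

Up to a deterministic term, $Y$ is a sum of functions of the individual $b_j$, each bounded by $m$ in absolute value. By contraction, its Doob martingale along the chain has increments at most $2m\sum_{i\ge0}\omega^i=480m$. There are at most $2N/m$ blocks. Azuma's inequality gives $\|Y-\mathbb EY\|_*\lesssim\sqrt{mN}$, which proves (11). ∎

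### F.2 Combining the Phases

The case $\tau=0$ is Theorem 5. For $\tau>0$, write

$$F_1=\frac1\tau\log\Big(1+\frac{\tau T}L\Big),\qquad F_2=\tau^{1/2}T^{3/4}.$$

Since $R_T\le2T$, it suffices to prove that $\|R_T\|_*\lesssim(F_1+F_2)\log^2n$.

We have $\sqrt T\lesssim F_1+F_2$. Indeed, $F_2\ge\sqrt T$ for $\tau\ge T^{-1/2}$. For smaller $\tau$, monotonicity of $F_1$ in $\tau$ gives $F_1\ge\sqrt T\log(1+\sqrt T/L)\ge\sqrt T\log2$.

*Phase 3.* In the epoch ending at $T_i$, we have $(\tau^2T_i)^{1/4}>k_0\ge\max\{1,\log n\}$. Lemma 13 bounds the cost of this epoch by a constant times $\tau^{1/2}T_i^{3/4}\log n$. These costs sum to $O(F_2\log n)$.

If $\tau\ge1$, then $N_2\le k_0^4$. Thus $R_{N_2}\le2N_2\le2k_0T^{3/4}\le2k_0F_2$, and the proof is complete. Assume now that $\tau<1$.

*Phase 1.* We have $\tau N_1\le L+1\le2L^3$ and $N_1/L\le\min\{T/L,2/\tau\}\lesssim F_1$. Theorem 5 gives

$$\|R_{N_1}\|_*\lesssim(F_1+\sqrt T)\log n.$$

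*Phase 2.* If this phase is nonempty, then $N_1\ge L/\tau$. Apply Lemma 10 with $k=1$ and $p_t=\operatorname{softmax}(\theta_t)$, and then use (2). This gives

$$
R_{N_2}-R_{N_1}\le\tau N_2\log n+\sum_{t=N_1+1}^{N_2}\frac2{\tau t}+\sum_{t=N_1+1}^{N_2}\langle u_t,p_{t-1}-e_{a_{t-1}}\rangle .
$$

For the first term,

$$\tau N_2=(\tau^2N_2)^{1/4}\,\tau^{1/2}N_2^{3/4}\le k_0F_2.$$

The second term is at most $(2/\tau)\log(N_2/N_1)\le2F_1$. The third is a sum of independent, bounded, mean-zero variables, so its $\|\cdot\|_*$ is $O(\sqrt T)$ by Hoeffding's inequality.

Adding the three phases and using $k_0\lesssim\log n$ completes the proof. ∎
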